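# Multi-unit VCG Under False-name Attacks: Large Supply and a Small Reserve Restore Bayesian Truthfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder can manipulate VCG by bidding under several names. For two identical items, Gafni, Lavi and Tennenholtz showed that truthful bidding can still be a Bayesian Nash equilibrium (BNE) if the probability of demanding a single item exceeds a *granularity threshold*. We ask what happens to this threshold when the supply grows. We study $m$ identical items and $n\ge\kappa m$ i.i.d. single-minded bidders, for a suitable constant $\kappa$. Demands have full support on $\{1,\dots,d\}$, and per-item values have continuous positive densities. For any fixed reserve price in $(0,1)$, however small, we prove that truthful bidding is an exact BNE once $m$ is large, against attacks with any number of identities. For demands of one or two items, a positive reserve and unrestricted bid values, we compute the limit of the threshold as $n\to\infty$. It is $0$ for every odd $m\ge3$, and $(\ln(2m)+o(1))/m$ for even $m$. Without a reserve, the gain from an attack is exponentially small in $n$ for large $m$, but it can be positive.

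## 1 Introduction

Online sellers of computing capacity or advertising often auction many copies of one good, and cannot tell whether two bids come from the same buyer. VCG is truthful when each buyer bids once. A buyer who needs several items, however, may pay less by dividing her bid among false names [14]. Figure 1 shows such a *split attack*. A bid $(g,\theta)$ asks for $g$ items, all or nothing, at a value of $\theta$ per item.

| Supply | Strategy | Bids | Items won | Total payment |
|---|---|---|---|---|
| 4 | Truth | $(2,1)$ | 2 | $1.6$ |
| 4 | Attack | $(1,1.5),(1,1.5)$ | 2 | $0.6+0.6$ |
| 5 | Truth | $(2,1)$ | 2 | $1.6$ |
| 5 | Attack | $(1,1.5),(1,1.5)$ | 2 | $1.0+1.0$ |

*Figure 1: A bidder of type $(2,1)$ faces the bids $(2,0.9),(2,0.8),(2,0.7),(1,0.6)$.*

With four items, removing one false identity frees a single item that the other bidders can hardly use, so each identity pays little. With five items the same attack backfires. Adding high bids together with matching supply reproduces the example at the margin of an arbitrarily large market. Size alone therefore does not make truthfulness a dominant strategy.

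The classical guarantees for VCG against false names require substitutes, or submodular welfare [2, 10, 14]. Sher [13] characterizes when an attack pays if the competing bids are known. With complementarities, no mechanism is both efficient and false-name-proof in dominant strategies [14]. Welfare guarantees that tolerate attacks are known for pure Nash equilibria under restricted valuations [1], and for a robust non-Bayesian solution concept [7].

Gafni, Lavi and Tennenholtz [6] introduced the Bayesian question. They consider two items and bidders who demand one item with probability $q$. Their *granularity threshold* is the level of $q$ above which truthful bidding is a BNE. Over all value distributions, it is $2/3$ for two bidders and $1$ for three or more. For uniform values, their split attack has threshold $1/2$ for every $n\ge3$, so adding bidders does not help.

We ask whether adding *items* helps. Incentives to manipulate often tend to zero in large markets [3, 12], but this yields only approximate equilibria and says nothing about the threshold. We look for an exact equilibrium, in the spirit of Kojima and Manea's theorem on the probabilistic serial mechanism [9]. There are two difficulties.

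- The fluctuations in Figure 1 have the same order, $1/n$, as the slope of the demand curve. Neither can be neglected.
- A low-value bidder wins with exponentially small probability. All error terms must be small relative to this probability, uniformly over attacks.

### 1.1 Overview of Main Results

Our main result is that supply can replace granularity (Section 3). Fix a distribution of demands with full support on $\{1,\dots,d\}$, continuous positive value densities, and a reserve price $r\in(0,1)$. If $m$ is large and $n\ge\kappa m$, truthful bidding is an exact BNE. The constant $\kappa$ can be close to $1$ when $r$ is small. Values may depend on demands, and the share of single-item bidders may be any positive constant. To our knowledge, no earlier result gives an exact truthful BNE of VCG under false names with many items and predominantly multi-item, all-or-nothing demands.

The proof divides attacks into two kinds. If an identity has a real chance of losing, the attacker is exposed to buying a useless part of her bundle, and this risk outweighs her savings. If her identities almost always win, the fluctuations cancel in expectation. The slope of the demand curve remains, and it works against splitting.

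For demands of one or two items and $r>0$, we find the limit of the threshold as $n\to\infty$, for each $m$ (Section 4). It depends on neither the value distribution nor the reserve. It is zero for odd $m$, and it decays like $\ln m/m$ for even $m$.

Finally, we remove the reserve (Section 5). For large $m$ and $n\ge\kappa m$, no attack gains more than $e^{-cn}$. Yet with uniform values, demands of one or two, even $m$ and $n\ge2m$, the exact threshold is at least $1/5$. So the reserve cannot be dropped from the main theorem.

## 2 Model and Preliminaries

There are $m$ identical items and $n$ single-minded bidders with quasi-linear utilities. Fix $d$ with $2\le d\le m$. A bidder of type $(g,\theta)$, where $g\in\{1,\dots,d\}$ and $\theta\in[0,1]$, has value $g\theta$ for $g$ or more items and zero for fewer. A bid with $g=1$ is a *unit bid*.

The seller values each item at a *reserve* $r\in[0,1)$. We model this by unlimited unit bids $(1,r)$. VCG accepts a feasible set of bids of maximum total value, and charges each accepted bid its externality. Ties are broken lexicographically by a fixed order on bids, with the seller last.

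We fix one bidder, the *attacker*, of type $(k,\theta)$. The other $\tilde n=n-1$ bidders, her *adversaries*, bid truthfully. An *attack* is any finite set $B$ of bids $(k_i,x_i)$ with $1\le k_i\le d$ and $x_i\ge0$. We write $b_i=k_ix_i$. The model of [6] has $m=d=2$ and $r=0$, and it restricts $x_i$ to the support of the values. We impose no such restriction, which strengthens our positive results.

### 2.1 The Bayesian Setting

Types are i.i.d. The demand is $g$ with probability $p_g$, and then $\theta\sim F_g$. **Throughout, each $F_g$ has a density $f_g$ that is continuous on $[0,1]$ and positive on $(0,1]$.** Examples are $F_g(x)=x^\alpha$ for $\alpha\ge1$.

**Definition 2.1.** The *gain* $\Gamma$ of an attack is the attacker's utility from it minus her truthful utility. Truthful bidding is a *BNE* if $E[\Gamma]\le0$ for every type and every attack. When $d=2$, $F_1=F_2=F$ and $p_1=q$, the *granularity threshold* is
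$$q^*_{m,n,F,r}=\inf\{\bar q\in[0,1]:\text{ truthful bidding is a BNE for all }q\in(\bar q,1]\}.$$

### 2.2 The Market Faced by the Attacker

An adversary is *inactive* if her per-item value is at most $r$. We replace her bid by $(1,r)$, which changes no optimal welfare. The *market* consists of the adversaries' and the seller's bids, listed by decreasing per-item value. Almost surely, the only ties in this list are among the bids $(1,r)$.

Let $W_j$ be the optimal welfare of the market with $j$ items, and let $\Delta_j=W_j-W_{j-1}\ge r$. Counting the seller, an optimal allocation can be taken to use exactly $j$ items, and must do so if $r>0$. The truthful utility is $(k\theta-(W_m-W_{m-k}))^+$.

The *pivot* for $j$ is the first bid at which cumulative demand reaches $j$. Let $\tau_j$ be its per-item value. Let $\xi_j$ be $\tau_j$ minus the value of the $d$-th unit bid after the pivot. The *integrality gap* is $\gamma_j=\tau_1+\dots+\tau_j-W_j$, with $\gamma_0=0$. We can accept all bids before the pivot and fill the remaining items with the next unit bids after it. Hence
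$$0\le\gamma_j\le d\xi_j,\qquad 0\le\tau_j-\tau_{j+1}\le\xi_j,\qquad \Delta_j=\tau_j+\gamma_{j-1}-\gamma_j.\tag{1}$$

Localizing a random knapsack around its pivot is a classical idea [11]. We use the following form. The *window* of $j$ runs from the $2d$-th unit bid before the pivot (or the start of the list, if there is none) to the $2d$-th unit bid after the pivot.

**Lemma 2.2.**

1. Some optimal allocation of $j$ items to the market accepts every bid before the window of $j$ and no bid after it.
2. Suppose a prefix of the list has total demand at most $m$ and contains $2d$ unit bids of value below $x_i$, for some $i\in B$. Then some bid of $B$ wins the auction.

The proof is in Appendix A.

### 2.3 The Gain of an Attack

Lexicographic tie-breaking amounts to an infinitesimal perturbation of $B$. By bounded convergence, it suffices to consider attacks for which the sums $\sum_{i\in T}k_i(x_i-r)$, $T\subseteq B$, are distinct. Bids with $x_i<r$ have no effect, and we discard them.

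Almost surely, all optimal allocations then contain the same active adversaries and the same set $S\subseteq B$. Let $K$ be the total demand of $S$. If $K=k$, then $S$ equals $S^*$, the unique most valuable subset of $B$ of total demand $k$. Let $\delta_i\ge0$ be the decrease in optimal welfare when bid $i$ is removed. A winning bid pays $b_i-\delta_i$. Define the events
$$\mathsf{Split}=\{K=k,\ |S|\ge2\},\qquad \mathsf{Waste}=\{K\notin\{0,k\}\}.$$

**Lemma 2.3.** Always $\Gamma\le d$. If $K=0$ then $\Gamma\le0$, and if $0<K<k$ then $\Gamma\le-r$. If $K\ge k$, then for every $h\in S$,
$$\Gamma\le W_m-W_{m-k}-\sum_{i\in S}(W_{m-K+k_i}-W_{m-K}),\tag{2}$$
$$\Gamma\le\sum_{i\in S\setminus\{h\}}\delta_i-r(K-k).\tag{3}$$
In particular, $\Gamma\le0$ outside $\mathsf{Split}\cup\mathsf{Waste}$.

*Proof.* Without $i\in S$, one can keep $S\setminus\{i\}$ and give the other items to the market. So $i$ pays at least $W_{m-K+k_i}-W_{m-K}\ge r$. This proves the first two sentences and (2).

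For (3), note that
$$\Gamma\le W_m-W_{m-k}-\sum_{i\in S}(b_i-\delta_i),\qquad \delta_h\le\sum_{i\in S}b_i+W_{m-K}-W_m,$$
and use $W_{m-k}-W_{m-K}\ge r(K-k)$. ∎

## 3 A Vanishing Granularity Threshold for Large Supply

**Theorem 3.1.** Fix $d$, $F_1,\dots,F_d$, a reserve $r\in(0,1)$, a number $\underline p>0$, and $\kappa$ with $\kappa\min_g(1-F_g(r))>1$. There is an $m_0$ such that truthful bidding is a BNE whenever
$$m\ge m_0,\qquad n\ge\kappa m,\qquad p_1,\dots,p_{d-1}\ge\underline p.$$
In particular, for $d=2$ we have $\sup_{n\ge\kappa m}q^*_{m,n,F,r}\to0$ as $m\to\infty$.

We prove the theorem through five lemmas, which all assume $n\ge\kappa m$ and $p_1,\dots,p_{d-1}\ge\underline p$. The positive constants $c,C$ may change from line to line. These constants, and the meaning of "large", depend only on the quantities fixed in the theorem. They never depend on the type or the attack. We write $E[Y;A]$ for $E[Y\mathbf 1_A]$.

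### 3.1 Waste is costly

Divide $(r,1]$ into cells of equal length $\eta$. The market is *$\eta$-dense* if every cell contains the value of a unit bid. In that case $\xi_j\le(d+1)\eta$ for all $j$. By (1), $\Delta_{j'}-\Delta_j\le5d^2\eta$ whenever $j\le m$ and $m-d<j'\le m$. So (2) gives
$$\Gamma\le5d^3\eta-r(K-k)\quad\text{if the market is $\eta$-dense and }K\ge k.\tag{4}$$

Conditioning on a low bid winning can destroy density. The next lemma shows that the bid then almost always wins narrowly, which makes (3) effective.

**Lemma 3.2.** For large $n$, every cell length $\eta$ and every $i\in B$,
$$\Pr[\delta_i>\eta\text{ and the market is not $\eta$-dense}]\le\eta^{-1}e^{-c\eta n}\Pr[i\in S].$$

The proof is in Appendix A.

**Lemma 3.3.** For large $n$,
$$E[\Gamma;\mathsf{Waste}]\le-\tfrac r2\Pr[\mathsf{Waste}]+e^{-cn}\Pr[\mathsf{Split}\cup\mathsf{Waste}],\tag{5}$$
$$E[\Gamma]\le-\tfrac r2\Pr[\mathsf{Waste}]+C\tfrac{\ln n}{n}\Pr[\mathsf{Split}\cup\mathsf{Waste}].\tag{6}$$

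*Proof.* Let $P=\Pr[\mathsf{Split}\cup\mathsf{Waste}]$. Unless $S^*=\{i\}$, we have $\Pr[i\in S]\le P$. Only the top $m$ bids of each demand can win, so at most $dm$ identities matter.

Fix a cell length $\eta_0\le r/(10d^3)$. On $\mathsf{Waste}$, we have $\Gamma\le-r/2$ in each of three cases:

- $K<k$, by Lemma 2.3.
- $K>k$ and the market is $\eta_0$-dense, by (4).
- $K>k$ and at most one identity has $\delta_i>\eta_0$, by (3) and $|S|\le K\le(d+1)(K-k)$.

Otherwise the market is not $\eta_0$-dense, and $\delta_i>\eta_0$ for some $i$ with $S^*\ne\{i\}$. By Lemma 3.2 this has probability at most $dm\eta_0^{-1}e^{-c\eta_0n}P$. Since $\Gamma\le d$ and $m\le n$, we obtain (5).

Next choose a cell length $\eta=\Theta(\ln n/n)$ with $\eta^{-1}e^{-c\eta n}\le1/n$. On $\mathsf{Split}$, we have $\Gamma\le5d^3\eta$ if the market is $\eta$-dense, by (4), or if $\delta_i\le\eta$ for all $i\in S^*$, by (3). The rest of $\mathsf{Split}$ has probability at most $dP/n$. Together with (5), this gives (6). ∎

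### 3.2 Risky splits create waste

If $S^*$ does not exist or is a single bid, $\mathsf{Split}$ is empty and (6) already gives $E[\Gamma]\le0$. From now on assume $|S^*|\ge2$. Fix $i\in S^*$ and put $x=x_i$. Let $D$ be the total demand of adversaries with per-item value above $x$, and let $M=E[D]$.

A *clone* is an adversary with demand $k_i$ and per-item value above $x$. Since $k_i\le d-1$, each adversary is a clone with probability $\pi\ge cM/n$. On $\mathsf{Split}$ every clone wins, as otherwise she could replace $i$. A *cloning step* turns one inactive adversary into a clone.

**Lemma 3.4.** Suppose $M>0$, and fix an integer $L$. Let $\mathcal E\subseteq\mathsf{Split}$ be an event from which any $L$ successive cloning steps leave $\mathsf{Split}$ at some step. For $n$ large, depending also on $L$,
$$\Pr[\mathcal E]\le L\,(1+Cm/M)^L\Pr[\mathsf{Waste}]+e^{-cn}\Pr[\mathsf{Split}].$$

*Proof.* We first show that a step which leaves $\mathsf{Split}$ enters $\mathsf{Waste}$. Let $V$ be the optimal welfare before the step, and let $z>b_i$ be the new clone's total value. Since $S=S^*$, we have $V>W_m$ and $V>b_i+W_{m-k_i}$. After the step, replacing $i$ by the clone gives welfare $V+z-b_i$. This exceeds $\max\{W_m,\ z+W_{m-k_i}\}$, the best welfare without $B$. So some bid of $B$ still wins.

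Let $Z$ be the number of inactive adversaries. By Lemma A.1 and a Chernoff bound, there is a constant $c_0>0$ with
$$\Pr[\mathsf{Split},\ Z<2c_0n]\le e^{-cn}\Pr[\mathsf{Split}].$$

Start from the prior restricted to $\mathcal E\cap\{Z\ge2c_0n\}$. Repeatedly pick a uniformly random inactive adversary and redraw her type conditioned on being a clone. Stop on leaving $\mathsf{Split}$.

Each step chooses among at least $c_0n$ adversaries. Each resulting profile has at most $m$ clones, and hence at most $m$ predecessors. Redrawing a given adversary multiplies the density relative to the prior by $\Pr[\text{inactive}]/\pi\le1/\pi$. So each step multiplies the supremum of this density by at most $m/(c_0n\pi)\le Cm/M$. The mass that stops at step $s$ is therefore at most $(Cm/M)^s\Pr[\mathsf{Waste}]$. Sum over $s\le L$. ∎

**Lemma 3.5.** For every $A>0$ there is a constant $C_A$ such that, for $m$ large depending also on $A$,
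$$M>m-A\sqrt m\quad\Longrightarrow\quad\Pr[\mathsf{Split}]\le C_A\sqrt m\,\Pr[\mathsf{Waste}].$$

*Proof.* Constants in this proof may depend on $A$. We may assume $M\ge m/2$.

**Step 1: high demand above $x$.** We claim that Lemma 3.4 applies to $\mathsf{Split}\cap\{D>m-3d\}$ with $L=d\cdot d!+3d$. Suppose instead that $\mathsf{Split}$ survives $L$ steps. After $s$ steps the original market receives $j_s=m-k-sk_i\ge0$ items. Giving it the items of $i$ is not an improvement, so $W_{j_s+k_i}-W_{j_s}\le k_ix$. Summing over the last $d!/k_i$ steps gives
$$W_{j_L+d!}-W_{j_L}\le d!\,x.$$
An optimal allocation of $j_L$ items rejects bids above $x$ of total demand at least $D-j_L>d\cdot d!$. For some $g$, at least $d!/g$ of these bids have demand $g$. They fill exactly $d!$ more items at a value above $d!\,x$, a contradiction. Hence
$$\Pr[\mathsf{Split},\ D>m-3d]\le C\Pr[\mathsf{Waste}]+e^{-cn}\Pr[\mathsf{Split}].\tag{7}$$

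**Step 2: demand just below the supply.** Put $t=m-2d$. Given the per-item values, the demands in the list are independent, and each equals $1$ with probability at least $c$. Thus, given $t-d<D\le t$, the first $2d$ bids below $x$ are all unit bids with probability bounded away from zero. In that case $S\ne\emptyset$ by Lemma 2.2. Using (7),
$$\Pr[t-d<D\le t]\le C\big(\Pr[\mathsf{Waste}]+e^{-cn}\Pr[\mathsf{Split}]\big).\tag{8}$$

**Step 3: lower demand.** We use a size-bias estimate of the kind familiar from Stein's method. Write $D=\sum_lY_l$, where $Y_l\in\{0,\dots,d\}$ is the contribution of adversary $l$. By independence,
$$E[D;D\le t]\ge\sum_lE[Y_l]\Pr[D-Y_l\le t-d]\ge M\Pr[D\le t-d].$$
Rearranging,
$$M\Pr[t-d<D\le t]\ge E[M-D\mid D\le t]\,\Pr[D\le t].$$

If $M\ge2m$, the conditional expectation is at least $M/2$. Otherwise $\operatorname{Var}D=\Theta(m)$, because $\Pr[Y_l=0]\ge\min_gF_g(r)$. Put $t'=M+A\sqrt m>t$. The Berry–Esseen theorem gives $\Pr[D>t']\ge c$, so
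$$E[M-D\mid D\le t]\ge E[M-D\mid D\le t']\ge E[D-M;D>t']\ge c\sqrt m.$$
In both cases, $\Pr[D\le t]\le C\sqrt m\,\Pr[t-d<D\le t]$.

Combining this with (7) and (8),
$$\Pr[\mathsf{Split}]\le C\sqrt m\,\big(\Pr[\mathsf{Waste}]+e^{-cn}\Pr[\mathsf{Split}]\big).$$
For large $m$, the last term can be absorbed into the left side. ∎

### 3.3 Safe splits raise the expected payment

**Lemma 3.6.**

1. For large $n$ and $1\le j<m$, we have $E[(\Delta_j-\Delta_{j+1})^2]\le C/n^2$.
2. For large $m$ and $m-d<j<m$, we have $E[\Delta_j-\Delta_{j+1}]\ge c/n$.

The proof is in Appendix B.

By (2), on $\mathsf{Split}$ the gain is at most
$$X:=W_m-W_{m-k}-\sum_{h\in S^*}(W_{m-k+k_h}-W_{m-k})=-\sum_{l=1}^{k-1}\beta_l\,(\Delta_{m-k+l}-\Delta_{m-k+l+1}).$$
Here $\beta_l=k-l-\sum_{h\in S^*}(k_h-l)^+$ lies in $[0,d]$, and $\beta_1=|S^*|-1\ge1$.

The complement of $\mathsf{Split}$ is $\{S=\emptyset\}\cup\mathsf{Waste}$. By (5), Cauchy–Schwarz and Lemma 3.6(1),
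$$E[\Gamma]\le E[X]+\frac Cn\Big(\sqrt{\Pr[S=\emptyset]}+\sqrt{\Pr[\mathsf{Waste}]}\Big)-\frac r2\Pr[\mathsf{Waste}]+e^{-cn}.$$
Maximizing over $\Pr[\mathsf{Waste}]$, we get for large $n$
$$E[\Gamma]\le E[X]+\frac Cn\sqrt{\Pr[S=\emptyset]}+\frac C{n^2}.\tag{9}$$

*Proof of Theorem 3.1.* By Lemma 3.6(2), $E[X]\le-c/n$. So there is an $\varepsilon>0$ such that, for large $m$, (9) gives $E[\Gamma]<0$ whenever $\Pr[S=\emptyset]\le\varepsilon$. Choose $A$ with $4d/A^2\le\varepsilon/2$.

Suppose $M\le m-A\sqrt m$. Since $\operatorname{Var}D\le dm$, Chebyshev's inequality gives $D\le m-A\sqrt m/2$ with probability at least $1-\varepsilon/2$. With probability tending to $1$, the first $\lfloor A\sqrt m/(2d)\rfloor$ bids below $x$ include $2d$ unit bids. If both events hold, then $S\ne\emptyset$ by Lemma 2.2. So $E[\Gamma]<0$ for large $m$.

Suppose instead that $M>m-A\sqrt m$. By (6) and Lemma 3.5,
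$$E[\Gamma]\le\Big(-\frac r2+C(1+C_A\sqrt m)\frac{\ln n}n\Big)\Pr[\mathsf{Waste}].$$
Since $m\le n$, this is nonpositive for large $m$. ∎

## 4 Limit Thresholds for Demands of One or Two Items

We now return to the demands of [6], fix the supply, and let the number of bidders grow.

**Theorem 4.1.** Let $d=2$, $F_1=F_2=F$, $r\in(0,1)$ and $m\ge2$. The limit $q_m=\lim_{n\to\infty}q^*_{m,n,F,r}$ exists. For odd $m$ it is $0$. For even $m$ it is the unique root in $(0,1)$ of
$$1+\Big(\frac{1+q}{1-q}\Big)^{m/2}=\frac4q+4(1-q)\sum_{l=0}^{m/2-1}(1-q^2)^l,\tag{10}$$
and $q_m=(\ln(2m)+o(1))/m$.

| $m$ | 2 | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $q_m$ | $1/\sqrt2$ | 0 | 0.520 | 0 | 0.418 | 0.306 | 0.055 |

*Figure 2: Limit thresholds (decimals rounded).*

The value $q_2=1/\sqrt2$ exceeds the split-attack threshold $1/2$ of [6] because our attacker may bid above the highest possible value.

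The computation takes place in a limit market. Consider a Poisson process of rate $1$ on $[0,\infty)$. Each point has demand $1$ with probability $q$ and demand $2$ otherwise. A point at position $t$ with demand $g$ costs $gt$. Let $H_j$ be the minimum cost of a set of points with total demand exactly $j$, and put
$$s_m(q)=E[H_m-2H_{m-1}+H_{m-2}].$$

**Lemma 4.2.** For $q\in(0,1]$, $m\ge2$ and $\rho=\sqrt{(1-q)/(1+q)}$,
$$q^2(2-q)\,s_m(q)=\begin{cases}q^2+4(1-q)^{m+1}-(4-q^2)\rho^m& m\text{ even},\\ q^2-4(1-q)^{m+1}+(2-q)^2\rho^{m-1}& m\text{ odd}.\end{cases}$$

The proof is in Appendix C.

*Proof of Theorem 4.1.* Let $n\to\infty$ and $p_1\to q\in(0,1]$. The distances of the top per-item values from $1$, multiplied by $nf(1)$, converge together with their demands to the process above. By Lemma 2.2, $W_j$ depends only on a prefix of the list whose length is tight. So the variables $nf(1)(j-W_j)$, $j\le m$, converge jointly to the $H_j$. Lemma 3.6(1) gives uniform integrability, and therefore
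$$nf(1)\,E[\Delta_{m-1}-\Delta_m]\to s_m(q).\tag{11}$$

**If $s_m(q)<0$, truthful bidding is not a BNE for large $n$.** Let type $(2,1)$ bid $(1,3),(1,3)$. Since $W_m-W_{m-2}\le2$, both bids win and each pays $\Delta_{m-1}$, while her truthful utility is $2-\Delta_m-\Delta_{m-1}$. Thus $\Gamma=\Delta_m-\Delta_{m-1}$, which has positive mean by (11).

**If $s_m(q)>0$, truthful bidding is a BNE for large $n$.** By (6), we need only consider $k=2$ with $S^*$ consisting of two unit bids. Then $X=\Delta_m-\Delta_{m-1}$. By (9) and (11), there is an $\varepsilon>0$ such that, for large $n$, $E[\Gamma]<0$ whenever $\Pr[S=\emptyset]\le\varepsilon$.

Take $i$ to be the lower bid of $S^*$. If $D=0$, then $S^*$ profitably replaces a pair bid or two unit bids in the market's optimal allocation. So $\Pr[S=\emptyset]\le M$, which settles the case $M\le\varepsilon$.

If $M>\varepsilon$, apply Lemma 3.4 with $\mathcal E=\mathsf{Split}$ and $L=m$. This is valid because $m$ clones cannot win together with $S^*$. We get $\Pr[\mathsf{Split}]\le C'\Pr[\mathsf{Waste}]$, where $C'$ is independent of $n$ and of the attack. Now (6) gives $E[\Gamma]\le0$.

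**The sign of $s_m$.** For odd $m$ we have $s_m(q)>0$, because $\rho\ge1-q$ and $(2-q)^2\ge4(1-q)^2$.

For even $m$ we have $s_m(1)=1$. For $q<1$, divide the formula by $q^2\rho^m$. This shows that $s_m(q)$ has the sign of the left side of (10) minus the right side. The left side increases from $2$ to infinity, and the right side decreases from infinity to $4$. So the sign changes once, from negative to positive.

The argument above covers every convergent sequence of values of $p_1$ with a positive limit. By compactness, the thresholds converge as claimed.

Finally, at $q=(\ln(2m)+z)/m$ with $z$ fixed, the two sides of (10) are asymptotic to $2me^z$ and $2m$. This gives the estimate for $q_m$. ∎

## 5 Auctions Without a Reserve

The reserve ensures that an unwanted item is never free. Without it, an attacker can sometimes profit by collecting an item that nobody else can use.

**Theorem 5.1.** Let $r=0$.

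1. Fix $d$, $F_1,\dots,F_d$, $\underline p>0$ and $\kappa>1$. There are $c,m_0>0$ such that $E[\Gamma]\le e^{-cn}$ for every type and attack, whenever $m\ge m_0$, $n\ge\kappa m$ and $p_1,\dots,p_{d-1}\ge\underline p$.
2. Let $d=2$, let $F$ be uniform on $[0,1]$, let $m$ be even, and let $n>m$. Then
$$q^*_{m,n,F,0}\ge\frac{n-m}{3n-m-4}.$$

*Proof of part 1.* Choose $r_0>0$ with $\kappa\min_g(1-F_g(2r_0))>1$, and compare the auctions with reserves $0$ and $r_0$. With probability at least $1-e^{-cn}$, at least $m$ adversaries have per-item value above $2r_0$, and at least $2d$ unit bids lie in $(r_0,2r_0)$. By Lemma 2.2, the values $W_0,\dots,W_m$ are then the same in both auctions. These values determine the gain of every attack.

On the remaining event, use the expression
$$k\theta\,\mathbf 1[K\ge k]-V+W_{m-K}+\sum_{i\in B}\delta_i$$
for the attacker's utility, where $V$ is the optimal welfare. The reserve changes $V$ and each $\delta_i$ by at most $m$. At most $dm$ of the $\delta_i$ can be nonzero, and $0\le W_{m-K}\le m$. So the two gains differ by $O(m^2)$. Applying Theorem 3.1 with reserve $r_0$ gives $E[\Gamma]\le O(m^2)e^{-cn}$, which suffices after decreasing $c$. ∎

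Part 2 is proved in Appendix D. The attacker has type $(1,1)$ and adds a second, very small unit bid. Both bids lie in the support of $F$.

## 6 Discussion

Under our assumptions, the large thresholds found for two items do not persist as supply grows. With a positive reserve, any fixed share of single-item bidders eventually supports a truthful equilibrium. This equilibrium maximizes welfare, counting the seller's value.

### 6.1 Structural properties of the threshold

**Is the threshold monotone in the supply?** No. By Theorem 4.1, with many bidders it drops to nearly zero at three items and rises above one half at four. A seller with four items and few single-item bidders can restore truthfulness by offering one item more or one fewer.

**How much supply is needed?** Theorem 3.1 gives no explicit $m_0$. Theorem 4.1 gives the rate only for $d=2$, with $n\to\infty$ taken first. We do not know whether the order $\ln m/m$ holds uniformly over $n\ge\kappa m$.

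### 6.2 The role of the assumptions

**Single-item bidders and the reserve.** If all bidders demand two items and $m$ is even, two high unit bids pay only the reserve. So some assumption on demands is needed. We use $p_2,\dots,p_{d-1}>0$ only to obtain clones, and do not know whether $p_1>0$ suffices. The reserve is needed for exactness, by Theorem 5.1(2).

**Values and goods.** Our proofs do not cover atoms, densities that vanish at the top value, bids for more than $d$ items, or distinct goods. We also make no claim about other equilibria of the auction.

## Appendix A. Technical Lemmas

*Proof of Lemma 2.2.* Take an optimal allocation that uses exactly $j$ items and uses the earliest $(1,r)$ bids. A bid of demand $g\le d$ can be exchanged with $g$ unit bids. Therefore:

(∗) No bid loses while $d$ later unit bids win, and no bid wins while $d$ earlier unit bids lose.

Suppose a bid before the window loses. By (∗), more than $d$ of the $2d$ unit bids preceding the pivot lose. Then no bid from the pivot onward wins, so fewer than $j$ items are used, a contradiction.

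Suppose a bid after the window wins. Then more than $d$ of the $2d$ unit bids following the pivot win. So all bids up to and including the pivot win as well, and more than $j$ items are used. This proves part 1.

For part 2, take $j=m$. If $d$ of the specified unit bids lost, no bid after the prefix would win, and fewer than $m$ items would be used. So at least $k_i$ of them win. Replacing these by $i$ strictly improves on $W_m$. ∎

For the rest of this appendix assume the setting of Section 3. Let $a\ge\min_gF_g(r)>0$ be the probability of being inactive, and let $Z$ be the number of inactive adversaries. For large $n$ we have $\tilde n-m\ge cn$.

Call an event *hereditary* if it is preserved when an active losing adversary becomes inactive. Such a change preserves $S$ and the active winners, and cannot decrease any $\delta_i$. In particular, $\mathsf{Split}$ is hereditary.

**Lemma A.1.** If $\mathcal E$ is hereditary and $h\ge0$ is nondecreasing, then
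$$E[h(Z);\mathcal E]\ge E[h(\mathrm{Bin}(\tilde n-m,a))]\,\Pr[\mathcal E].$$

*Proof.* Fix a set $R$ of at most $m$ adversaries, and condition on their types, all active. Generate each other adversary by drawing an active type and then independently making her inactive with probability $a$. Condition also on these active types.

The event that $\mathcal E$ holds and the active winners are exactly $R$ is increasing in the set of inactive adversaries. So is $h(Z)$. Harris's inequality [8] states that increasing functions of independent bits have nonnegative covariance. Apply it, note that $Z$ stochastically dominates $\mathrm{Bin}(\tilde n-m,a)$, remove the conditioning, and sum over $R$. ∎

The next proof uses a one-dimensional case of the proximity argument of Eisenbrand and Weismantel [4].

**Lemma A.2.** If the values of the adversaries' unit bids each change by at most $\varepsilon$, then $\delta_i$ changes by at most $2d\varepsilon$.

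*Proof.* Let $\Omega_j$ be the optimal welfare of all bids other than $i$ with $j$ items. Then $\delta_i=(b_i-\Omega_m+\Omega_{m-k_i})^+$.

Choose optimal allocations $I,I'$ for $m$ and $m-k_i$ with the smallest symmetric difference. Give the demands in $I\setminus I'$ a positive sign and those in $I'\setminus I$ a negative sign. Their sum is $k_i$. Order them as follows. While both signs remain, append a positive term if the current sum is at most zero, and a negative term otherwise. Then append the rest.

All partial sums lie in $(-d,d]$. If there were $2d$ or more terms, two partial sums would coincide. Exchanging the resulting zero-sum block between $I$ and $I'$ gives two feasible allocations with the same combined value, so both are optimal. The modified $I$ is closer to the original $I'$, a contradiction. Thus $I$ and $I'$ differ in fewer than $2d$ bids.

Now change the values linearly over a unit time interval. Both optima are piecewise linear in time. Where an optimum is differentiable, its derivative is the total rate of change of any optimal allocation. So the derivative of $\Omega_m-\Omega_{m-k_i}$ has absolute value at most $2d\varepsilon$. ∎

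*Proof of Lemma 3.2.* Let $\phi=\underline p\min_{[r,1]}f_1$. Generate each adversary from a uniform $U\in[0,1]$. The interval $[0,a]$ gives the bid $(1,r)$. The next interval gives the active unit bids, in increasing order of value. The remainder gives all other bids. On the first two intervals, the value is a $(1/\phi)$-Lipschitz function of $U$.

Fix a cell. Its unit bids correspond to an interval $(\lambda,\lambda']$ with $\lambda\ge a$ and $\lambda'-\lambda\ge\phi\eta$. Let $\mathcal E$ be the event that $\delta_i>\eta$ and the cell has no unit bid. This event is hereditary.

Put $\varepsilon=\phi\eta/(2d)$. Define $T(U)=(1+\varepsilon)U$ on $[0,\lambda]$ and $T(U)=U$ on $(\lambda',1]$, and apply $T$ to every adversary. This map is injective on $\mathcal E$, and its Jacobian is at least $(1+\varepsilon)^Z$. It changes only unit bids, each by at most $\eta/(2d)$. By Lemma A.2, bid $i$ wins throughout the image of $\mathcal E$. By Lemma A.1,
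$$\Pr[i\in S]\ge E[(1+\varepsilon)^Z;\mathcal E]\ge(1+a\varepsilon)^{\tilde n-m}\Pr[\mathcal E]\ge e^{c\eta n}\Pr[\mathcal E].$$
Sum over the at most $1/\eta$ cells. ∎

## Appendix B. Proof of Lemma 3.6

By (1),
$$\Delta_j-\Delta_{j+1}=(\tau_j-\tau_{j+1})+(\gamma_{j-1}-2\gamma_j+\gamma_{j+1}).\tag{12}$$

**Part 1.** Reveal the list up to the pivot for $j\le m$. If $\tau_j=r$, then $\xi_j=0$. Otherwise at least $\tilde n-m$ adversaries remain. They are i.i.d., conditioned on having per-item value below $\tau_j$. With $\phi$ as in Appendix A, for $0<s<\tau_j-r$ the conditional probability of $\xi_j>s$ is at most
$$\Pr[\mathrm{Bin}(\tilde n-m,\phi s)<d]\le Ce^{-cns}.$$
For larger $s$ it is zero. Thus $E[\xi_j^2]\le C/n^2$. By (1), a bound of the same order holds for every term on the right of (12).

**Part 2.** Take any sequence of admissible instances with $m\to\infty$. Pass to a subsequence on which $m-j$ is constant, the demand probabilities converge to some $(p_g)$, and $m/n\to\alpha\in[0,1/\kappa]$. It suffices to show that $nE[\Delta_j-\Delta_{j+1}]$ has a positive limit along it.

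Define $t^*$ by $\sum_g gp_g(1-F_g(t^*))=\alpha$. The assumption on $\kappa$ gives $t^*\in(r,1]$. Put
$$\Lambda=\sum_gp_gf_g(t^*),\qquad \nu_g=p_gf_g(t^*)/\Lambda,\qquad \mu=\sum_gg\nu_g.$$

The *pattern* of a capacity $h$ is the sequence of demands in its window, with the position of the $h$-th unit of demand marked. By Lemma 2.2, the fractional and integral optima agree outside the window, and they use the same number of items inside it. So for each pattern, $\gamma_h$ is a continuous function, homogeneous of degree one, of the spacings between consecutive per-item values in the window. The difference $\tau_h-\tau_{h+1}$ is the spacing after the pivot if the marked unit ends its bid, and is zero otherwise.

Fix a large $L$ and reveal the list up to the pivot for $m-L$. By the law of large numbers, $\tau_{m-L}\to t^*$ in probability, and the fraction of unrevealed adversaries tends to $\sum_gp_gF_g(t^*)$. Measure the later per-item values by their distance below $\tau_{m-L}$, multiplied by $n$. Conditionally on the revealed bids, they converge to a Poisson process of rate $\Lambda$ with independent demands of law $\nu$. For $m-d\le h\le m$, the window of $h$ consists of unrevealed bids, except with a limiting probability that tends to zero as $L\to\infty$.

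The renewal theorem [5] states that a random walk with i.i.d. positive integer steps, of mean $\mu$ and with support of greatest common divisor $1$, visits $s$ with probability tending to $1/\mu$ as $s\to\infty$. It applies to cumulative demand, since $\nu_1>0$.

A given pattern with demands $g_1,\dots,g_l$ occurs exactly when cumulative demand visits one specified integer and is then followed by these demands. As $L\to\infty$, its probability tends to $\nu_{g_1}\cdots\nu_{g_l}/\mu$. This limit depends neither on $m-h$ nor on the overshoot of the pivot for $m-L$. Pattern lengths are tight, since each demand is $1$ with probability $\nu_1$.

It follows that the variables $n\gamma_h$, for $m-d\le h\le m$, all have the same limit law. The second-moment bound of part 1 gives convergence of their means. So $n$ times the expectation of the last bracket in (12) tends to zero.

In the limit, the marked unit ends its bid with probability $1/\mu$, and the next spacing is an independent exponential of mean $1/\Lambda$. Hence
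$$nE[\Delta_j-\Delta_{j+1}]\to\frac1{\mu\Lambda}>0.\qquad∎$$

## Appendix C. Proof of Lemma 4.2

For $q=1$, the second difference of $H_j$ is a spacing of mean $1$, as claimed. Assume $q<1$ and write $p=1-q$.

Let $v_1<v_2<\dots$ be the points of demand $1$, with midpoints $\bar v_l=(v_l+v_{l+1})/2$. For even $j$, an optimal set takes these points in consecutive pairs. So $H_j$ is twice the sum of the $j/2$ smallest numbers among $\bar v_1,\bar v_3,\dots$ and the points of demand $2$. For odd $j$, it takes $v_1$ first, and then chooses $(j-1)/2$ numbers in the same way using $\bar v_2,\bar v_4,\dots$.

Let $N(t)$ count the midpoints in $[0,t]$, let $N'(t)$ count the points of demand $2$ there, and put $Y=N+2N'$. Both cases give
$$H_j=v_1\mathbf 1[j\text{ odd}]+2\int_0^\infty\Big\lfloor\frac{j-Y(t)}2\Big\rfloor^+dt.$$
The backward second difference of $\lfloor l/2\rfloor^+$ is $(-1)^l\mathbf 1[l\ge2]$. With $u_y=\int_0^\infty\Pr[Y(t)=y]\,dt$ and $E[v_1]=1/q$, we obtain
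$$s_m=2(-1)^m\Big(\sum_{y=0}^{m-2}(-1)^yu_y-\frac1q\Big).$$

For $0\le z<1$ put $\lambda=p(1-z^2)$. The processes $N$ and $N'$ are independent, and
$$E[z^{2N'(t)}]=e^{-\lambda t},\qquad z^{N(t)}=1-(1-z)\sum_{l\ge1}z^{l-1}\mathbf 1[\bar v_l\le t],\qquad E[e^{-\lambda\bar v_l}]=\Big(\frac q{q+\lambda}\Big)^l\frac{2q}{2q+\lambda}.$$
Integrate over $t$ and use $q+\lambda-qz=(1-z)(1+pz)$ to get
$$U(z):=\sum_yu_yz^y=\frac1{p(1-z^2)}\Big(1-\frac{2q^2}{(1+q-pz^2)(1+pz)}\Big).$$
Expanding in partial fractions,
$$\sum_{m\ge2}s_mz^{m-2}=\frac{2(U(z)-1/q)}{1+z}=\frac1{(2-q)(1-z)}+\frac{4p^3}{q^2(2-q)(1+pz)}+\frac{\rho^2\big((2-q)z-2-q\big)}{q^2(1-\rho^2z^2)}.$$
The coefficient of $z^{m-2}$ is the stated expression. ∎

## Appendix D. Proof of Theorem 5.1(2)

Let type $(1,1)$ bid $(1,1),(1,y)$ with $0<y<1$. If $\Delta_m<1$, the first bid wins, and the second wins exactly when $\Delta_{m-1}<y$. Computing the payments gives
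$$\Gamma=(y-2\Delta_{m-1})\mathbf 1[\Delta_{m-1}<y]-(y-\Delta_m)^+.$$
If $\Delta_m>1+y$ then $\Gamma=0$, and if $1\le\Delta_m\le1+y$ then $|\Gamma|\le y$. Since $\Pr[\Delta_m=1]=0$, bounded convergence gives
$$\lim_{y\downarrow0}\frac{E[\Gamma]}y=\Pr[\Delta_{m-1}=0,\ \Delta_m<1]-\Pr[\Delta_m=0].\tag{13}$$

For $0\le j<m$, we claim that almost surely $\Delta_{j+1}=0$ if and only if the following holds for some $\ell,h\ge0$ with $\ell+2h=j$. There are exactly $\ell$ adversaries of demand $1$, and each has value above $2w$, where $w$ is the $(h+1)$-th highest per-item value of a pair bid.

If $\Delta_{j+1}=0$, an optimum for $j+1$ items leaves an item unsold, so all adversaries of demand $1$ win. Since $\tilde n>j$, some pair bid loses, so exactly one item is unsold. Replacing a unit bid by the best losing pair bid is not an improvement, which gives the condition.

Conversely, assume the condition. Adding $s\ge1$ pair bids to the top $h$ requires dropping at least $2s-1$ unit bids with $j+1$ items, and at least $2s-2$ with $j+2$ items. Hence $\Delta_{j+1}=0$ and $\Delta_{j+2}=2w$.

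Let $P(\ell,h)$ be the probability of the condition together with $2w<1$. The latter is automatic if $\ell\ge1$. With $e=\tilde n-1-\ell-h$,
$$P(\ell,h)=\frac{\tilde n!}{\ell!\,h!\,e!}\,q^\ell(1-q)^{\tilde n-\ell}\,I,\qquad I=\int_0^{1/2}(1-2w)^\ell(1-w)^hw^e\,dw.$$
Since $m$ is even, the right side of (13) equals
$$\sum_{\ell+2h=m-2}\big(P(\ell,h)-P(\ell+1,h)\big).$$

Fix a term, and let $I'=\int_0^{1/2}(1-2w)^{\ell+1}(1-w)^hw^{e-1}dw$. Integration by parts and $w\le1-w$ give
$$eI'\le2(\ell+1)I+hI'.$$
Here $e-h=n-m\ge1$ and $e\le n-2$. Thus for $0<q<1$,
$$\frac{P(\ell+1,h)}{P(\ell,h)}=\frac q{1-q}\cdot\frac{eI'}{(\ell+1)I}\le\frac{2q}{1-q}\cdot\frac{n-2}{n-m}.$$
This is less than $1$ when $q<(n-m)/(3n-m-4)$. Then (13) is positive, so the attack is beneficial for small $y$. ∎
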